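# Immune networks: the exact law of graceful degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finitely connected model of the adaptive immune system, T-clones signal to extensively many B-clones without interference up to a critical load $\alpha_c$. Beyond it, performance was observed numerically to degrade gracefully. We ask what a clone loses there, and how fast, and answer rigorously to leading order at every connectivity and positive temperature. Cross-talk heats the clones that see no antigen, and screens the antigen of those that do. The first loss is quadratic in the relative overload $\epsilon$, but the second is linear. The excess free energy is asymptotically $\epsilon^3/48\kappa^2$, where $\kappa-1$ is a weighted density of triangles in the effective network. We also find its full scaling form in the presence of antigens. The free energy law holds pointwise, and the signalling rates hold on average over the critical window. Replica symmetry is not assumed.

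## 1. Introduction

Associative networks whose patterns have blank entries can recall many patterns at once [1]. Agliari, Annibale, Barra, Coolen and Tantari [2] used this mechanism to describe $N$ T-clones coordinating $\alpha N$ B-clones, each through finitely many cytokine links. Their replica calculation locates a critical line at which clonal cross-talk appears. The calculation was extended to other degree distributions in [3]. Beyond the line, population dynamics and simulations show a gradual loss of performance.

How graceful is this degradation, and is it equally graceful for the clones that are fighting an antigen? The question concerns the cross-talk phase, where the replica-symmetric equations of [2] are not expected to be exact. We show that it nevertheless has an exact answer near the line. An idle clone behaves as an isolated clone at a higher temperature. A triggered clone behaves as an isolated clone with a weaker antigen. The two effects have different critical exponents.

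Rigorous work on related models has mostly located the end of the paramagnetic phase [4–7]. The closest result is due to Guerra and Toninelli [4]. They bound the excess free energy of the Viana–Bray model from below by that of the Sherrington–Kirkpatrick model, which gives a cubic lower bound. The Mézard–Parisi formula is now proved for diluted even-spin models and random $K$-SAT [8], but the interpolation half of that theorem does not cover the present interaction. Near-critical expansions for diluted spin glasses are familiar in physics [9,10]. We know of no earlier proof of matching cubic asymptotics, even for the Viana–Bray model.

We borrow several ideas. Revealing spins to decorrelate a measure is from [11], and transferring exponential estimates from a planted ensemble is from [12]. Contraction of squared magnetizations comes from reconstruction theory [6,7,13], and we obtain it here from the inequality of Ding, Song and Sun [14]. Cavity denominators are expanded as in [4]. The final integration is in the spirit of the differential inequalities of [15] and the characteristics of [16].

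Section 2 defines the model and states the results. Section 3 sets up the cavity problem, and Section 4 derives the critical laws. Section 5 summarizes. The appendices treat simple limits and prove an a priori bound.

## 2. The model and its critical laws

### 2.1. Definitions

Fix $c,\beta,\psi>0$. There are $N$ spins $\sigma_i=\pm1$ and $\lfloor\alpha N\rfloor$ B-clones, from now on called clones. The cytokine variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $c/2N$ each, and zero otherwise. Independently, each clone is *triggered* ($\psi_\mu=\psi$) with probability $p$, and otherwise *idle* ($\psi_\mu=0$). The Hamiltonian of [2] is

$$\mathcal H(\sigma)=-\sum_\mu\Big(\frac{M_\mu^2}{2c}+\psi_\mu M_\mu\Big),\qquad M_\mu=\sum_i\xi_i^\mu\sigma_i .$$

Gibbs averages at inverse temperature $\beta$ are written $\langle\cdot\rangle$, and $\mathbb E$ averages over all remaining randomness. The degree of a clone is its number of nonzero cytokine variables. We write $P(M|k,\phi)$ for the disorder-averaged law of the signal $M_\mu$, given degree $k$ and field $\phi\in\{0,\psi\}$.

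An isolated clone has spins $\tau\in\{\pm1\}^k$ with law $2^{-k}F_{k,\phi}(\tau)$, where

$$F_{k,\phi}(\tau)=Z_{k,\phi}^{-1}\,e^{\beta M^2/2c+\beta\phi M},\qquad M=\sum_i\tau_i .$$

Let $P_0(M|k,\beta,\phi)$ be the law of its signal. Let $\theta_k\in(0,1)$ be the mean of $\tau_1\tau_2$ at $\phi=0$, and let $\rho_k>0$ be the mean of $\tau_1$ at $\phi=\psi$. The oscillation of $\log F_{k,\phi}$ is at most $\Lambda_k=\beta k^2/2c+2\beta\psi k$.

Let $F_\mu(\sigma)$ be the factor of clone $\mu$, evaluated at $\tau_i=\xi_i^\mu\sigma_i$, and put

$$L=2^{-N}\sum_\sigma\prod_\mu F_\mu(\sigma),\qquad \Delta=-\frac1N\,\mathbb E\log L .$$

Since $\mathbb EL=1$, we have $\Delta\ge0$. The free energy per spin exceeds its value without cross-talk by $\Delta/\beta$. We interpolate $\Delta$ linearly between integer values of $\alpha N$. For the overlap $R=N^{-1}\sum_i\sigma_i^1\sigma_i^2$ of two replicas, set

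$$q=\mathbb E\langle R\rangle,\qquad X=\mathbb E\langle R^2\rangle .$$

Write $[g]_c=\sum_kp_c(k)g(k)$, with $p_c(k)=e^{-c}c^k/k!$, and define

$$\alpha_c=\frac1{[k(k-1)\theta_k^2]_c},\qquad \kappa=1+\alpha_c\,[k(k-1)(k-2)\theta_k^3]_c . \tag{1}$$

The first formula is the critical line of [2]. The sum in the second counts the triangles within clones, weighted by their correlations. For example, $c=1$ and $\beta=0.6634$ give $\alpha_c\approx1.75$, as in [2], and $\kappa\approx2.22$.

The overload, the antigen load and the distance to the critical point are

$$\epsilon=\frac{\alpha}{\alpha_c}-1,\qquad h=p\,\alpha_c[k\rho_k^2]_c,\qquad s=\sqrt{\epsilon^2+8\kappa h}.$$

Finally, put

$$q_*=\frac{\epsilon+s}{4\kappa},\qquad \Phi=\max_{x\ge0}\Big(\frac{hx}2+\frac{\epsilon x^2}4-\frac{\kappa x^3}3\Big)=\frac{(\epsilon+s)^2(2s-\epsilon)}{192\kappa^2}.$$

The maximum is attained at $q_*$, so

$$2\kappa q_*^2=h+\epsilon q_*,\qquad \partial_\epsilon\Phi=q_*^2/4,\qquad \partial_h\Phi=q_*/2. \tag{2}$$

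The limit $N\to\infty$ is always taken first. Thus $g=o(s^j)$ means that $s^{-j}\limsup_N|g|\to0$ as $s\to0$, and similarly for $O(s^j)$. We do not assume that thermodynamic limits exist. Constants $C$ depend only on $c,\beta,\psi$.

### 2.2. Results

**Theorem 1 (free energy).** *As $s\to0$,*

$$\Delta=\Phi(\epsilon,h)+o(s^3).$$

*In particular, without antigens, $\Delta=\epsilon^3/48\kappa^2+o(\epsilon^3)$ as $\epsilon\downarrow0$.*

**Theorem 2 (strength of cross-talk).**

*(i) If $\epsilon\ge0$, then $X\le q_*^2+o(s^2)$. If $\epsilon\le0$, then $X\ge q_*^2-o(s^2)$.*

*(ii) As $\omega\to0$, uniformly in $0\le h\le\omega^2$,*

$$\frac1\omega\int_{-\omega}^{\omega}|X-q_*^2|\,d\epsilon=o(\omega^2).$$

*(iii) As $\omega\to0$,*

$$\frac1{\omega^3}\int_0^{\omega^2}\!\!\int_{-\omega}^{\omega}\mathbb E\langle(R-q_*)^2\rangle\,d\epsilon\,dh=o(\omega^2).$$

**Theorem 3 (heating and screening).** *For an idle clone of fixed degree $k\ge2$,*

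$$P(M|k,0)=P_0\big(M\,|\,k,\ \beta-c\,\theta_kX,\ 0\big)+o(s^2).$$

*For $p>0$ and a triggered clone of fixed degree $k\ge1$,*

$$P(M|k,\psi)=P_0\big(M\,|\,k,\ \beta,\ \psi-\rho_kq/\beta\big)+O(s^2).$$

To leading order, the mean of $M^2$ for an idle clone therefore falls by $\frac12\theta_k\mathrm{Var}_0(M^2)\,X$. The mean of $M$ for a triggered clone falls by $\rho_k\mathrm{Var}_0(M)\,q$. Here $\mathrm{Var}_0$ refers to the corresponding isolated clone. In the sense of Theorem 2, the two losses are governed by the following values.

| Regime | Idle clones: $X$ | Triggered clones: $q$ |
|---|---|---|
| $\epsilon>0$, $0<h\ll\epsilon^2$ | $\epsilon^2/4\kappa^2$ | $\epsilon/2\kappa$ |
| $\epsilon^2\ll h$ | $h/2\kappa$ | $\sqrt{h/2\kappa}$ |

## 3. Structure of the cavity problem

From here on we omit additive terms that vanish as $N\to\infty$ at fixed parameters. All quantities that we integrate over parameters are bounded uniformly in $N$, so Fatou's lemma allows us to integrate the resulting estimates.

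### 3.1. Decomposition into product states

Draw $\sigma^*$ from the Gibbs measure and reveal $Y=(\sigma_1^*,\dots,\sigma_\ell^*)$. Let $\langle\cdot\rangle_Y$ be the conditioned Gibbs average, and set

$$m_i=\langle\sigma_i\rangle_Y,\qquad x_Y=\frac1N\sum_im_i^2,\qquad w_Y=\frac1N\sum_im_i^4 .$$

An overbar denotes the average over $Y$ at fixed disorder.

Revealing one more spin increases $\mathbb Em_N^2\in[0,1]$ by at least $\mathbb E\,\mathrm{Cov}_Y(\sigma_N,\sigma_{\ell+1})^2$. The unrevealed spins are exchangeable. Hence, for each $r\in[0,\frac12]$, we can choose $\ell\in[rN,rN+\sqrt N+1]$ such that

$$N^{-2}\sum_{i,j}\mathbb E\,\mathrm{Cov}_Y(\sigma_i,\sigma_j)^2\to0 .$$

For any function $|g|\le1$, Cauchy–Schwarz bounds $\sum_j\mathrm{Cov}_Y(g,\sigma_j)^2$ by the operator norm of the covariance matrix, and hence by its Frobenius norm. Induction on $n$ then gives, for independent uniform sites $j_1,\dots,j_n$,

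$$\mathbb E\big(\langle\sigma_{j_1}\cdots\sigma_{j_n}\rangle_Y-m_{j_1}\cdots m_{j_n}\big)^2\to0. \tag{3}$$

Outside Appendix C we take $r=0$. Write

$$Q_1=\mathbb Ex_Y,\qquad Q_2=\mathbb Ex_Y^2,\qquad W=\mathbb Ew_Y .$$

For $Y,Y'$ drawn independently at fixed disorder, put $R_{YY'}=N^{-1}\sum_im_i(Y)m_i(Y')$. Then $q=\mathbb ER_{YY'}\geq 0$ and, by (3), $X=\mathbb ER_{YY'}^2$. Consequently

$$q^2\le X\le Q_2,\qquad Q_1^2\le Q_2. \tag{4}$$

The next lemma excludes strongly polarized states. It is proved in Appendix C.

**Lemma 1.** *At $\epsilon=h=0$ we have $\Delta\to0$. For small $s>0$ we have $\mathbb E(x_Y-\delta)_+\to0$, where $\delta=Cs^{1/12}$.*

### 3.2. Removal of a spin

Consider a bounded statistic of the disorder that is invariant under relabelling clones and unrevealed spins. Condition on spin $N$ being isolated and on $d$ specified clones being empty. By symmetry, this amounts to weighting the disorder by the number of isolated unrevealed spins times the number of ordered $d$-tuples of empty clones. Divided by $N^{d+1}$, that weight is bounded and converges in probability to a positive constant.

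The conditioning therefore changes the mean of the statistic by a vanishing amount. The same holds if we only empty a clone. Thus $q,X,Q_1,Q_2,W$, relation (3) and Lemma 1 are shared by all these *cavity systems*.

Call the clones attached to spin $N$ its *star*, and call their degrees and fields its *type*. Given the type, emptying the star leaves a cavity system. In the limit, the numbers of clones of each degree $k$ in the star are independent Poisson variables with means $\alpha kp_c(k)$. The number $n=\sum(k-1)$ of outer sites therefore has exponential moments of all orders. Up to a vanishing total variation error, these sites $j_1,\dots,j_n$ are independent and uniform.

If $j_i$ belongs to clone $\mu$, put $\eta_i=\xi_N^\mu\xi_{j_i}^\mu$ and $\tau_i=\eta_i\sigma_{j_i}$. The $\eta_i$ are independent uniform signs. Write

$$\prod_{\mu\in\text{star}}F_\mu=B(\tau)+\sigma_NA(\tau),$$

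and extend $A,B$ multilinearly to $[-1,1]^n$, where $|A|<B$.

Restoring the star multiplies the probability of $Y$ by $\langle B\rangle_Y/\langle B\rangle$, and gives $m_N=\langle A\rangle_Y/\langle B\rangle_Y$. Evaluate $A$ and $B$ at $u_i=\eta_im_{j_i}(Y)$, computed in the cavity system. Then (3) yields

$$q=\mathbb E\frac{\bar A^2}{\bar B^2},\qquad Q_1=\mathbb E\frac{\overline{A^2/B}}{\bar B},\qquad W=\mathbb E\frac{\overline{A^4/B^3}}{\bar B}. \tag{5}$$

We may use (3) because $B$ is bounded away from zero for each type. We may then sum over types because all three integrands lie in $[0,1]$.

Averaging an idle factor over its outer spins gives $1$. If at most one clone is triggered, $B+\sigma_NA$ is therefore a probability density with respect to the uniform measure. In that case

$$A=\sum_Sa_Su_S,\qquad B=1+b\le2^n,\qquad b=\sum_{S\ne\emptyset}b_Su_S,$$

where $u_S=\prod_{i\in S}u_i$ and all coefficients lie in $[-1,1]$.

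For an idle star, $A$ contains only sets of odd size and $b$ only sets of even size. If $i$ lies in a clone of degree $k$, then $a_i=\theta_k$. We have $b_{ij}=\theta_k$ if $j$ lies in the same clone, and $b_{ij}=a_ia_j$ otherwise. Summing over idle stars with their Poisson weights gives

$$\mathbb E\Big(1_{\rm idle}\sum_ia_i^2\Big)=1+\epsilon+O(p),\qquad \mathbb E\Big(1_{\rm idle}\sum_{i\ne j}a_ia_jb_{ij}\Big)=\kappa+O(s). \tag{6}$$

Pairs in different clones supply the term $1$ in $\kappa$, and pairs in one clone supply the triangles.

### 3.3. Power counting

Consider a monomial in the variables $u_i(Y_t)$, with at most four independent copies $Y_t$. Its expectation obeys three rules.

- **(a)** It vanishes if some index $i$ occurs an odd number of times.
- **(b)** Its modulus is at most $4Q_2$ if at least two indices occur, and at most $4W$ if some index occurs at least four times.
- **(c)** Its modulus is at most $4\delta(Q_2+W)$ if at least two indices occur and the degree exceeds four.

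To see this, condition on the cavity disorder and the $Y_t$. The expectation then factorizes over $i$, and the signs give (a). By Hölder's inequality, an index occurring at least twice contributes at most $\max_tx_{Y_t}$. One occurring at least four times contributes at most $\max_tw_{Y_t}$. This gives (b). A monomial in (c) that survives (a) has either at least three indices, or two indices of which one occurs at least four times. Lemma 1 then supplies the factor $\delta$.

In every polynomial used below, the absolute values of the coefficients sum to at most $C^n$. The errors can therefore be averaged over types.

## 4. Equilibrium analysis near the critical load

### 4.1. Fourth moments

Since $\theta_k<1$, we can fix $\zeta\in(0,\frac12)$ such that, for all small $s$,

$$(1-\zeta)^{-4}\alpha[k(k-1)\theta_k^4]_c\le1-\zeta .$$

For an idle star,

$$\overline{A^4/B^3}\big/\bar B\le(1-\zeta)^{-4}\,\overline{A^4}+C\,\overline{b^2}.$$

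Indeed, if $|\bar b|>\zeta$, the left side is at most $1\le\overline{b^2}/\zeta^2$. Otherwise $\bar B\ge1-\zeta$. We then use $B\ge1-\zeta$ where $|b|\le\zeta$, and $A^4/B^3\le B\le Cb^2$ elsewhere.

The only single-index terms on the right come from $a_i^4u_i^4$. Stars containing a triggered clone have probability $O(p)$. So (5) and rule (b) give $W\le(1-\zeta)W+C(Q_2+p)$, and hence

$$W\le C(Q_2+p). \tag{7}$$

Every term covered by rule (c) is thus $O(\mathcal R)$, where $\mathcal R=\sqrt\delta\,(Q_2+p)$.

### 4.2. Two cavity relations

We now expand $U=\overline{A^2/B}/\bar B$ and $f^2$, where $f=\bar A/\bar B$.

*Triggered stars.* Stars with two or more triggered clones contribute $O(p^2)$. Suppose there is exactly one, of degree $k$. Then $a_\emptyset=\pm\rho_k$. Use the identities

$$A^2/B=A^2-bA^2/B,\qquad U=\overline{A^2/B}-\bar bU,\qquad f=\bar A-\bar bf,$$

together with $A^2/B\le2^n$ and $U,|f|\le1$. They show that $U$ and $f^2$ differ from $\rho_k^2$ by at most $C^n\sum_i\overline{|u_i|}$. Also $\mathbb E|u_i|\le\sqrt{Q_1}\le\sqrt\delta$. Triggered stars therefore contribute $h+O(\mathcal R)$ to both $Q_1$ and $q$.

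*Idle stars, first relation.* Put $\Pi(b)=1-b+b^2-b^3$, so that $1/B=\Pi(b)+b^4/B$. Then

$$U=\Pi(\bar b)\,\overline{A^2\Pi(b)}+\Pi(\bar b)\,\overline{b^4A^2/B}+\bar b^4U .$$

The last two terms are bounded by $C^n\overline{b^4}$, which falls under rule (c). In the first term, rules (a) and (c) leave only

$$\sum_ia_i^2\,\overline{u_i^2}-\sum_{i\ne j}a_ia_jb_{ij}\Big(\overline{u_i^2u_j^2}+(\overline{u_iu_j})^2\Big).$$

The three averages have expectations $Q_1$, $Q_2$ and $X$. By (5) and (6),

$$Q_1=h+(1+\epsilon)Q_1-\kappa(Q_2+X)+O(\mathcal R).$$

In particular, $\kappa Q_2\le h+|\epsilon|\sqrt{Q_2}+C\sqrt\delta(Q_2+p)$. For small $s$ this forces $Q_2=O(s^2)$. It follows that $X,W=O(s^2)$, that $q=O(s)$, and that $\mathcal R=o(s^2)$. We have proved

$$\kappa(Q_2+X)=h+\epsilon Q_1+o(s^2). \tag{8}$$

*Idle stars, second relation.* Convexity of $(1+b)^{-2}$ gives $f^2\ge\bar A^2-2\bar A^2\bar b$. For a given type, rule (a) gives $\mathbb E\bar A^2\ge q\sum_ia_i^2$. In $\mathbb E\bar A^2\bar b$, rules (a) and (c) leave

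$$\sum_{i\ne j}a_ia_jb_{ij}\,\mathbb E\big(R_{Y_1Y_3}R_{Y_2Y_3}\big)\le X\sum_{i\ne j}a_ia_jb_{ij}.$$

Here we used Cauchy–Schwarz and the positivity of the coefficients. Thus $q\ge h+(1+\epsilon)q-2\kappa X-o(s^2)$, or

$$2\kappa X\ge h+\epsilon q-o(s^2). \tag{9}$$

*Proof of Theorem 2(i).* Let $\epsilon\ge0$ and $z=\sqrt{Q_2}$. If $z\le q_*$, the claim follows from (4). Otherwise use (4) and (8) to write

$$\kappa X\le h+\epsilon z-\kappa z^2+o(s^2).$$

The quadratic decreases for $z\ge q_*$, because $q_*\ge\epsilon/2\kappa$. By (2) it equals $\kappa q_*^2$ at $z=q_*$. This proves the upper bound.

Now let $\epsilon\le0$, and suppose $X\le q_*^2$, since otherwise there is nothing to prove. Then $q\le q_*$. So (9) gives $2\kappa X\ge h+\epsilon q_*-o(s^2)=2\kappa q_*^2-o(s^2)$. ∎

### 4.3. Derivatives of the free energy

Let $\Gamma_\phi=-\mathbb E\log\langle F\rangle$ be the mean cost of inserting a fresh clone with field $\phi$. Differentiation and Section 3.2 give

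$$\partial_\alpha\Delta=(1-p)\Gamma_0+p\Gamma_\psi,\qquad \partial_p\Delta=\alpha(\Gamma_\psi-\Gamma_0).$$

For a clone of degree $k$, write the multilinear extension of its factor as $F=1+b$. Put $u_i=\xi_{j_i}m_{j_i}(Y)$. The rules of Section 3.3 apply with $n=k$, and (3) replaces $\langle F\rangle$ by $1+\bar b\ge e^{-\Lambda_k}$. Treating $\bar b\ge-\frac12$ and $\bar b<-\frac12$ separately, we get

$$\Big|-\log(1+\bar b)+\bar b-\tfrac12\bar b^2+\tfrac13\bar b^3\Big|\le C(1+\Lambda_k)\,\bar b^4 .$$

For an idle clone, $b$ begins with $\theta_k\sum_{i<j}u_iu_j$. For a triggered clone it begins with $\rho_k\sum_iu_i$. The rules give

$$\Gamma_0=\tfrac14[k(k-1)\theta_k^2]_c\,X+o(s^2),\qquad \Gamma_\psi=\tfrac12[k\rho_k^2]_c\,q+O(s^2).$$

In the variables $\epsilon,h$ these become

$$\partial_\epsilon\Delta=\frac X4+o(s^2),\qquad \partial_h\Delta=\frac q2+O(s^2). \tag{10}$$

### 4.4. Integration along parabolas

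*Proof of Theorem 1.* The points at distance $s$ from criticality form the parabola

$$\epsilon=t,\qquad h=\frac{s^2-t^2}{8\kappa},\qquad -s\le t\le s .$$

It joins the two antigen-free phases by passing through positive antigen load. Along it, (9) and (10) give

$$\frac{d\Delta}{dt}=\frac{2\kappa X-tq}{8\kappa}+o(s^2)\ge\frac h{8\kappa}-o(s^2).$$

By (2), $d\Phi/dt=h/8\kappa$ exactly. So $\Delta-\Phi$ is nondecreasing along the parabola, up to an error $o(s^3)$.

At the left end $\Phi=0$, so $\Delta-\Phi\ge0$. At the right end, integrate (10) along $h=0$ from $\epsilon=0$ to $\epsilon=s$. Lemma 1 and Theorem 2(i) give $\Delta-\Phi\le o(s^3)$ there. Hence $\Delta-\Phi=o(s^3)$ on the whole parabola. ∎

*Proof of Theorem 2(ii) and (iii).* In the window we have $s=O(\omega)$. By Theorem 1, (2) and (10), the integral of $X-q_*^2$ over each of $[-\omega,0]$ and $[0,\omega]$ is $o(\omega^3)$. By part (i), the integrand has a fixed sign on each interval, up to $o(\omega^2)$. This proves (ii).

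In the same way, $\int_0^{\omega^2}(q-q_*)\,dh=o(\omega^3)$, uniformly in $|\epsilon|\le\omega$. By (4), $(q-q_*)_+\le|X-q_*^2|^{1/2}$, and the window average of this bound is $o(\omega)$ by (ii). The window average of $|q-q_*|$ is therefore $o(\omega)$. Part (iii) follows from

$$\mathbb E\langle(R-q_*)^2\rangle=(X-q_*^2)+2q_*(q_*-q).\qquad∎$$

### 4.5. Signals received by a clone

*Proof of Theorem 3.* Empty a clone of degree $k$ and restore it. By (3), its gauged spins equal $\tau$ with probability $\mathbb E\pi$, where

$$\pi=2^{-k}F(\tau)\frac{\bar D}{1+\bar b}\in[0,1],\qquad D=\prod_i(1+\tau_iu_i).$$

Write $\pi=2^{-k}F(\tau)\bar D\,\Pi(\bar b)+\bar b^4\pi$ and apply Section 3.3. We have $\mathbb E\bar D=1$, and only the lowest terms of $-\bar D\bar b$ and $\bar D\bar b^2$ contribute further. For an idle clone this gives

$$\mathbb E\pi=2^{-k}F(\tau)\Big(1-\theta_kX\sum_{i<j}(\tau_i\tau_j-\theta_k)\Big)+o(s^2).$$

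For a triggered clone it gives

$$\mathbb E\pi=2^{-k}F(\tau)\Big(1-\rho_kq\sum_i(\tau_i-\rho_k)\Big)+O(s^2).$$

The two sums equal $c\,\partial_\beta\log F_{k,0}$ and $\beta^{-1}\partial_\psi\log F_{k,\psi}$, respectively. Taylor's formula, with $X=O(s^2)$ and $q=O(s)$, completes the proof. ∎

## 5. Conclusions

The graceful degradation observed in [2] follows an exact law, with two different rates. Idle clones, which are the ones simulated there, feel cross-talk only through pair correlations. Their loss starts with zero slope. Triggered clones feel the random polarization of single spins, and their loss starts linearly. Measurements without antigens therefore understate the initial damage to an active immune response.

The short loops of the effective network protect both kinds of clone. At a given relative overload and vanishing antigen load, they divide the overlap by $\kappa$ and the excess free energy by $\kappa^2$, compared with a network without triangles.

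Two limitations remain. Theorem 2 does not exclude exceptional parameter sets of vanishing relative measure. Also, our estimates are not uniform as $\beta\to\infty$, where the contraction behind (7) is lost. The zero-temperature onset needs a separate analysis.

## Appendix A. Simple limits

*No triangles.* The proofs use only that the clone degree law has exponential moments of all orders and gives positive mass to $0$ and $2$. A law supported on $\{0,2\}$, with $p=0$, gives the Viana–Bray model with couplings $\pm J$, where $J=1/c$. Then $\kappa=1$ and $1+\epsilon=d\tanh^2(\beta J)$, where $d$ is the mean spin degree. Theorem 1 becomes $\Delta=\epsilon^3/48+o(\epsilon^3)$ for $\epsilon>0$. The comparison with the Sherrington–Kirkpatrick model in [4] is therefore asymptotically sharp.

*One link.* A triggered clone of degree one, with a symmetric cavity magnetization $u$, has mean signal

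$$\mathbb E\frac{\rho_1+u}{1+\rho_1u}=\rho_1-\rho_1(1-\rho_1^2)\,\mathbb Eu^2+O(\mathbb Eu^4).$$

Since $\rho_1=\tanh\beta\psi$ and $\mathbb Eu^2=q$, this agrees with the screened value $\tanh(\beta\psi-\rho_1q)$.

## Appendix B. An inequality for idle stars

Theorem 1.1 of [14] states the following for any finite Ising model with nonnegative pair couplings. Let $g$ and $g'\ge0$ be external fields, possibly infinite but never both infinite at one site. Then, at every site $o$,

$$\langle\sigma_o\rangle_{g+g'}-\langle\sigma_o\rangle_{g-g'}\le\langle\sigma_o\rangle_{g'}-\langle\sigma_o\rangle_{-g'} .$$

We deduce that, for an idle star and $v\in[0,1]^n$,

$$2^{-n}\sum_{y\in\{\pm1\}^n}\frac{A(vy)^2}{B(vy)}\le\sum_ia_i^2v_i^2, \tag{B.1}$$

where $vy$ is the coordinatewise product.

By continuity we may assume $v_i<1$. Attach a spin $y_i$ to each $\tau_i$ by the factor $1+v_i\tau_iy_i$. The enlarged star is a ferromagnet in zero field. In it, $y$ has law $2^{-n}B(vy)$, and the conditional mean of $\sigma_N$ is $G(y)=A(vy)/B(vy)$. Moreover $\langle\sigma_Ny_i\rangle=a_iv_i$.

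Take $g'$ infinite at $y_i$ and zero elsewhere, and use $g$ to fix the other $y_j$. The quoted inequality shows that raising $y_i$ increases $G$ by at most $2a_iv_i$. So $\sum_ia_iv_iy_i-G(y)$ is nondecreasing. By the FKG inequality, its covariance with $\sigma_N$ is nonnegative. Since $\langle\sigma_NG\rangle=\langle G^2\rangle$, this is (B.1).

There is a strict gain when the star consists of two clones of degree two. Put $z_i=\theta_2^2v_i^2$. The left side of (B.1) is then

$$\frac{z_1+z_2-2z_1z_2}{1-z_1z_2}\le z_1+z_2-2(1-\theta_2^2)z_1z_2. \tag{B.2}$$

## Appendix C. Proof of Lemma 1

Define the planted ensemble by $d\mathbb P^*=L\,d\mathbb P$, with $\sigma^*$ still drawn from the Gibbs measure. Under $\mathbb P^*$, the configuration $\sigma^*$ is uniform, and the clones are independent given $\sigma^*$. Their supports and fields keep their original law, because each factor has mean one over its signs. The revealing and removal arguments of Section 3 therefore apply to $\mathbb P^*$.

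**Step 1: planted magnetizations.** Keep $p$ fixed, and consider any load $\lambda\alpha_c$ with $0<\lambda\le1+s$. Reveal a fraction $r$ as in Section 3.1, and put $Q^*=\mathbb E^*x_Y$.

Restoring a star multiplies $L$ by $\langle B\rangle$, which cancels the denominator in (5). Thus $\mathbb E^*m_N^2$ is the mean of $A^2/B$, taken with a planted cavity system and an unplanted star.

Given the cavity system and $Y$, the $u_i$ are independent and symmetric, with second moment $x_Y$. Apply (B.1) to idle stars. The star of (B.2) has probability at least $\lambda^2/C$, and triggered stars contribute at most $Cp$. By Jensen's inequality,

$$Q^*\le r+Cp+\lambda Q^*-(\lambda Q^*)^2/C .$$

Now $(\lambda-1)Q^*\le s\lambda Q^*$ and $p\le Cs^2$, so $\lambda Q^*\le C(\sqrt r+s)$. Substituting this back gives

$$Q^*\le C(\sqrt r+s). \tag{C.1}$$

**Step 2: a rough free energy bound.** Adding a clone changes $\mathbb E^*\log L$ by the mean of $\langle F\rangle\log\langle F\rangle$, taken with a planted system and an unplanted clone. Since $z\log z\le z^2-z$, this is at most $\mathbb E^*\bar b^2\le[2^k]_c\,Q^*$. Summing over clones, and using (C.1) with $r=0$, gives

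$$0\le N^{-1}\mathbb E^*\log L\le Cs .$$

We use two standard facts [17] about a function $Z$ of independent variables.

- If changing variable $\mu$ changes $Z$ by at most $d_\mu$, then $\log\mathbb Ee^{t(Z-\mathbb EZ)}\le t^2\sum_\mu d_\mu^2/8$.
- The variance of $Z$ is at most half the sum of the mean squared changes under resampling one variable (Efron–Stein).

Let $K$ list the degrees and fields of all clones. It has the same law in both ensembles. Given $K$, changing clone $\mu$ changes $\log L$ by at most $\Lambda_{k_\mu}$. The relative entropy of the two conditional ensembles is $\mathbb E^*(\log L|K)$. The entropy inequality therefore gives, for $t>0$,

$$t\big(\mathbb E^*(\log L|K)-\mathbb E(\log L|K)\big)\le\mathbb E^*(\log L|K)+\frac{t^2}8\sum_\mu\Lambda_{k_\mu}^2 .$$

Averaging over $K$ gives $\Delta\le Cs/t+Ct$, and hence $\Delta\le C\sqrt s$. At $s=0$ this proves the first assertion of the lemma. For $s>0$, Efron–Stein gives $\mathrm{Var}(\log L)\le CN$, so

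$$\mathbb P\big(L\ge e^{-C\sqrt s\,N}\big)\to1. \tag{C.2}$$

**Step 3: transfer to the original ensemble.** Put $r=s^{1/6}$. Let $S$ be an independent uniform set of $\lfloor rN\rfloor$ sites, and define

$$\Xi=\log\big(2^{|S|}\langle1\{\sigma_S=\sigma^*_S\}\rangle\big)\le N\log2 .$$

The relative entropy of a spin of mean $m$ with respect to a uniform spin lies between $m^2/2$ and $m^2$. The chain rule, the monotonicity of $\mathbb E^*m_N^2$ in $\ell$, and (C.1) give

$$N^{-1}\mathbb E^*\Xi\le Cr(\sqrt r+s)\le Cs^{1/4}.$$

By gauge and permutation invariance, the law of $\Xi$ under $\mathbb P^*$, given $(K,\sigma^*,S)$, depends only on $K$. Replacing a clone of degree $k$ by one of degree $k'$ changes $\Xi$ by at most $\Lambda_k+\Lambda_{k'}$. Hence $\mathrm{Var}^*\,\Xi\le CN$.

There is therefore an event $\mathcal K$, determined by $K$ and of probability tending to one, on which

$$\sum_\mu\Lambda_{k_\mu}^2\le CN,\qquad \mathbb E^*(\Xi|K)\le\mathbb E^*\Xi+N^{2/3}.$$

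For fixed $t>0$ and large $N$, the exponential bound of Step 2 gives

$$\mathbb P^*\big(\mathcal K\cap\{\Xi>\mathbb E^*\Xi+2tN\}\big)\le e^{-t^2N/C}.$$

On the event in (C.2), $d\mathbb P\le e^{C\sqrt sN}d\mathbb P^*$. Take $t$ to be a large enough multiple of $s^{1/4}$. Then $\mathbb P(\Xi>\gamma N)\to0$ for some $\gamma=Cs^{1/4}$. Since $\Xi/N$ is bounded above,

$$\mathbb E(\Xi/N-\gamma)_+\to0. \tag{C.3}$$

**Step 4: polarization of the states.** Return to the $\ell=o(N)$ revealed spins of the main text, and let $\nu(Y)$ be the Gibbs probability of $Y$. We have

$$\langle1\{\sigma_S=\sigma_S^*\}\rangle\ge\nu(Y)\,\langle1\{\sigma_S=\sigma_S^*\}\rangle_Y .$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$\mathbb E(\Xi\,|\,\text{disorder},Y)\ge\log\nu(Y)+\tfrac12|S|\,x_Y .$$

Moreover $\mathbb E|\log\nu(Y)|\le\ell\log2=o(N)$. Conditional Jensen and (C.3) now give $\mathbb E(rx_Y/2-\gamma)_+\to0$. This is the second assertion of the lemma, with $\delta=2\gamma/r=Cs^{1/12}$. ∎
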